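# Sharp Bandwidth Conditions for Graph Laplacian Individual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacian regularization is an inexpensive way to make the predictions of a trained model individually fair. Petersen, Mukherjee, Sun and Yurochkin justify it by a limit theorem. For the normalized random walk Laplacian on $n$ points in dimension $d$ with bandwidth $\sigma$, they assume $n\sigma^{d+4}/\log(1/\sigma)\to\infty$. We determine exactly which bandwidths work: this regularizer is consistent if and only if $n\sigma^{\max(d,4/3)}\to\infty$. The same condition characterizes uniform consistency over the hypothesis class, except in the plane, where the condition is $n\sigma^2/(\log n)^{1/3}\to\infty$. These thresholds lie below the scale $n\sigma^{d+2}\approx1$ of the pointwise theory of graph Laplacians. We also remove the boundary condition on the hypotheses, which reveals an explicit boundary term, and we give the exact condition for the unnormalized Laplacian.

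## 1 Introduction

Machine learning models that screen applicants or moderate comments can treat nearly identical people very differently. *Individual fairness* (IF) [2] forbids this by requiring Lipschitz continuity in a task-specific fair metric. When retraining is too costly, IF has to be imposed by post-processing. Petersen *et al.* [1] do so by smoothing the predictions over a similarity graph, with either the unnormalized or the normalized random walk Laplacian. Their main theorem states that both regularizers converge to weighted Dirichlet energies, and hence penalize violations of a *local* form of IF.

The bandwidth $\sigma$ of the graph decides who counts as similar, so we want to know how small it may be. For the random walk Laplacian, the theorem of [1] needs each individual to have more than $\sigma^{-4}$ neighbors. The best pointwise results on graph Laplacians lower this to about $\sigma^{-2}\log n$. We show that, for $d\ge2$, any diverging number of neighbors is enough. The reason is a cancellation. The dominant noise is the drift of the random walk, which changes sign under a point reflection. Every set of one or two points is invariant under such a reflection, so only interactions of three or more individuals survive. Our contributions are as follows.

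1. We give necessary and sufficient bandwidth conditions for both regularizers in every dimension.
2. We do the same for convergence uniformly over the hypothesis class, which covers models chosen after seeing the data.
3. We compute the limit of the random walk regularizer without any boundary condition, for densities that are only Lipschitz.

## 2 Problem Formulation

Let $x_1,\dots,x_n$ be independent inputs with density $p$ on $\mathcal X\subset\mathbb R^d$. The fair metric is $d_{\mathcal X}^2(x,x')=(x-x')^\top\Sigma(x-x')$, with $\Sigma$ positive definite. As in [1], the weights are
$$W_{ij}=\frac{|\Sigma|^{1/2}}{(2\pi)^{d/2}\sigma^d}\exp\Big(-\frac{d_{\mathcal X}^2(x_i,x_j)}{2\sigma^2}\Big),\qquad 1\le i,j\le n,$$
including $i=j$. Let $D$ be the degree matrix of $W$, let $\widetilde W=D^{-1/2}WD^{-1/2}$, and let $\widetilde D$ be the degree matrix of $\widetilde W$. The two Laplacians are $\mathbb L_{un,n}=D-W$ and $\mathbb L_{nrw,n}=I-\widetilde D^{-1}\widetilde W$.

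Given predictions $\hat{\mathbf y}$, the post-processor of [1] minimizes $\|\mathbf f-\hat{\mathbf y}\|^2+\lambda\mathbf f^\top\mathbb L_n\mathbf f$. For $\mathbf f=(f(x_i))_{i\le n}$, we study the rescaled regularizers
$$R_n^{un}(f)=\frac{2}{n^2\sigma^2}\mathbf f^\top\mathbb L_{un,n}\mathbf f,\qquad R_n^{nrw}(f)=\frac1{n\sigma^2}\mathbf f^\top\mathbb L_{nrw,n}\mathbf f .$$

### 2.1 Prior Work on Graph Laplacians

Hein *et al.* [3] prove pointwise consistency of random walk Laplacians at interior points when $n\sigma^{d+2}/\log n\to\infty$; see also [4, 5]. Boundary effects aside, averaging such estimates is the best previous route to $R_n^{nrw}$ that we know of.

More is known for *symmetric* forms such as $\mathbf f^\top(\widetilde D-\widetilde W)\mathbf f$. Hein [6] proves uniform convergence over Hölder classes. Cheng and N. Wu [5] need only $n\sigma^d\gg\log n$ on closed manifolds, and variational limits are treated in [8]. Cheng and H.-T. Wu [7] show that testing an unnormalized Laplacian against a smooth function improves on its pointwise error. These results do not cover $R_n^{nrw}$, which is not a sum of squared differences. At a boundary, Zhou and Belkin [9] describe the pointwise blow-up of graph Laplacians, and Vaughn *et al.* [10] obtain weak convergence of symmetric ones.

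We use the Hoeffding decomposition [11], expressed through add-one differences as in the Poisson setting of [12]. Our Fourier upper bound and our planar lower bound adapt the proofs of the optimal matching theorem [13] given by Ambrosio *et al.* [14] and by Bobkov and Ledoux [15].

## 3 Local IF and Sharp Bandwidth Conditions

We first recall the notion of fairness that the regularizers are meant to enforce.

**Definition 1** (Local IF [1]). The local IF constant of a model $f$ is
$$L(f)=\mathbb E_{x\sim p}\Big[\limsup_{x'\to x}\frac{|f(x)-f(x')|}{d_{\mathcal X}(x,x')}\Big].$$

For differentiable $f$ we have $L(f)^2\le\mathbb E[\nabla f^\top\Sigma^{-1}\nabla f]$. We work under three assumptions.

**Assumption 1** (Domain). $\mathcal X$ is the closure of a bounded connected open set with Lipschitz boundary. Its outer unit normal is $\mathsf n$.

**Assumption 2** (Hypotheses). $\mathcal F$ consists of all $f\in C^1(\mathbb R^d)$ for which $|f|$, $|\nabla f|$ and $\operatorname{Lip}(\nabla f)$ are at most $1$. The subclass with $\nabla f=0$ on $\partial\mathcal X$ is $\mathcal F_0$.

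**Assumption 3** (Density). $p$ is Lipschitz on $\mathcal X$, and $0<p_{\min}\le p\le p_{\max}$ there.

**Discussion of the assumptions.** The theorem of [1] treats one fixed function whose gradient vanishes on $\partial\mathcal X$, and a density with two bounded derivatives. It asks only that $\mathcal X$ be compact, but its proof uses Green's theorem and a lower bound on the volume of small balls in $\mathcal X$. Assumption 1 makes this regularity explicit. The bound $1$ in Assumption 2 is a normalization.

The limiting functionals are
$$R^{un}(f)=\mathbb E\big[\nabla f(x)^\top\Sigma^{-1}\nabla f(x)\,p(x)\big],$$
$$R^{nrw}(f)=\tfrac12\mathbb E\big[\nabla f(x)^\top\Sigma^{-1}\nabla f(x)\big]+\beta\int_{\partial\mathcal X}f\;\mathsf n^\top\Sigma^{-1}\nabla f\;p\,dS,$$
where $\beta=\log(1+1/\sqrt2)-\frac12\approx0.0348$.

Fix $\mathcal X$, $\Sigma$ and a sequence $\sigma=\sigma_n\to0$. We call a regularizer *consistent* if $R_n(f)\to R(f)$ in probability for every $f\in\mathcal F$ and every $p$ satisfying Assumption 3. We call it *uniformly consistent* if $\sup_{\mathcal F}|R_n-R|\to0$ in probability for every such $p$.

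**Theorem 1.** *Under Assumptions 1–3, the following hold.*

1. *Consistency and uniform consistency of $R_n^{un}$ are both equivalent to $n^2\sigma^d\to\infty$.*

2. *For $R_n^{nrw}$, the following conditions are necessary and sufficient.*

   | | consistency | uniform consistency |
   |---|---|---|
   | $d=1$ | $n\sigma^{4/3}\to\infty$ | $n\sigma^{4/3}\to\infty$ |
   | $d=2$ | $n\sigma^2\to\infty$ | $n\sigma^2/(\log n)^{1/3}\to\infty$ |
   | $d\ge3$ | $n\sigma^d\to\infty$ | $n\sigma^d\to\infty$ |

3. *Fix $p$, suppose $m=n\sigma^d\to\infty$, and set*
$$\gamma_n^2=\begin{cases}m^{-3}\sigma^{-1},&d=1,\\ m^{-3}\log(1/\sigma),&d=2,\\ m^{-3},&d\ge3.\end{cases}$$
*Then $\mathbb E\sup_{\mathcal F}|R_n^{nrw}-R^{nrw}|\le C\gamma_n+o(1)$. If $\liminf\gamma_n>0$, then for some $c>0$,*
$$\liminf_n\mathbb P\Big(\sup_{\mathcal F_0}|R_n^{nrw}-R^{nrw}|\ge c\gamma_n\Big)>0 .$$
*For $d=1$, this lower bound holds for each single $f\in\mathcal F$ that is not constant on $\mathcal X$, with $c$ depending on $f$.*

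*The conditions in Parts 1 and 2 remain necessary if only $\mathcal F_0$ and smooth densities are considered.*

The proof is in Appendix A. Part 1 is a short U-statistic argument, and the main content is in Parts 2 and 3. Under the respective conditions for uniform consistency, any data-dependent model $\hat f$ satisfies
$$L(\hat f)^2\le R_n^{un}(\hat f)/p_{\min}+o_P(1)\quad(\hat f\in\mathcal F),\qquad L(\hat f)^2\le2R_n^{nrw}(\hat f)+o_P(1)\quad(\hat f\in\mathcal F_0).$$

Theorem 1 also corrects two points in [1]. The condition $n\sigma^2\to\infty$ given there for $R_n^{un}$ is stronger than needed when $d\le3$, but it is insufficient when $d\ge5$, as $\sigma=n^{-2/d}$ shows. The limit given there for $R_n^{nrw}$ lacks the factor $\frac12$.

**Example 1.** The boundary term can outweigh the energy. Take $\mathcal X=[0,1]$, $p=1$, $\Sigma=1$ and $f(x)=x^2-12$ on $\mathcal X$. Then $R^{nrw}(f)=\frac23-22\beta<0$. Hence, if $n\sigma^{4/3}\to\infty$, the symmetric part of $\mathbb L_{nrw,n}$ has a negative eigenvalue with probability tending to one.

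## 4 Summary and Discussion

We have characterized the bandwidths at which the two Laplacian regularizers converge. In dimension at least three, the random walk regularizer is uniformly consistent as soon as the typical number of neighbors diverges.

Two limitations should be kept in mind. First, like the theorem of [1], our result concerns the regularizer on a class of smooth models. It does not show that the unconstrained post-processed vector comes from that class, and Example 1 shows that the random walk objective can be unbounded below for large $\lambda$. Second, our proof that $n\sigma^d\to\infty$ is necessary uses a suitably chosen density. All the other lower bounds hold for every density.

## A Proof of the Main Theorem

After a linear change of variables and a rescaling of $\sigma$, we may assume $\Sigma=I$ and $\mathcal X\subset(-1,1)^d$. The boundary integral transforms correctly because it equals $\int_{\mathcal X}\operatorname{div}(pf\Sigma^{-1}\nabla f)$. The image of $\mathcal F$ lies between two multiples of $\mathcal F$, which is harmless for quadratic functionals.

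Let $\phi$ be the standard Gaussian density, extend $p$ by zero, and put
$$\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma),\qquad m=n\sigma^d,\qquad e_x(y)=e^{-|x-y|/\sigma},\qquad\rho(x)=\operatorname{dist}(x,\partial\mathcal X).$$
Constants $c,C>0$ do not depend on $n$, which is taken large. Every argument also applies along subsequences. Assumption 1 gives
$$|\mathcal X\cap B(x,\sigma)|\ge c\sigma^d\quad(x\in\mathcal X),\qquad|\{x\in\mathcal X:\rho(x)\le t\}|\le Ct\quad(t>0).\tag{1}$$

### A.1 Proof of Part 1

We have $R_n^{un}(f)=n^{-2}\sum_{i\ne j}k(x_i,x_j)$, where
$$k(x,y)=\sigma^{-2}\phi_\sigma(x-y)(f(x)-f(y))^2\le\operatorname{Lip}(f)^2\sigma^{-d}|z|^2\phi(z),\qquad z=(y-x)/\sigma.$$
Dominated convergence gives $\mathbb Ek\to R^{un}(f)$. Since $\mathbb E[k\mid x_1]\le C$ and $\mathbb Ek^2\le C\sigma^{-d}$, the variance of $R_n^{un}(f)$ is at most $C/n+C/(n^2\sigma^d)$. This proves consistency when $n^2\sigma^d\to\infty$.

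Moreover, $(R_n^{un})^{1/2}$ is a seminorm. It is bounded by $B_n\|f\|_{C^1([-1,1]^d)}$, where $B_n$ does not depend on $f$ and $\mathbb EB_n^2\le C$. The class $\mathcal F$ is totally bounded in this norm, so the convergence is uniform.

Conversely, suppose that $n^2\sigma^d$ is bounded along a subsequence and that $R^{un}(f)>0$. Fix $B$, and let $\Omega_N$ be the event that no two of $x_1,\dots,x_N$ are within distance $B\sigma$. Then $\mathbb P(\Omega_{N+1})\ge(1-CNB^d\sigma^d)\mathbb P(\Omega_N)$. Hence $\liminf\mathbb P(\Omega_n)>0$, and $\mathbb P(\Omega_{n-2})\le2\mathbb P(\Omega_n)$ for large $n$. By exchangeability and independence,
$$\mathbb E[R_n^{un}(f)\mid\Omega_n]\le2\,\mathbb E\big[k(x_1,x_2)\mathbf 1_{|x_1-x_2|>B\sigma}\big]\le C\int_{|z|>B}|z|^2\phi(z)\,dz.$$
For large $B$ this is below $R^{un}(f)/4$. So $R_n^{un}(f)\le R^{un}(f)/2$ with probability bounded away from zero. ∎

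### A.2 Proof of Parts 2 and 3

We drop the superscript $nrw$. Until Step 7 we assume $m\to\infty$, and we set $\ell=m^{1/8}$. For a finite multiset $\xi\subset\mathbb R^d$ and $x\in\xi$, define
$$q(x;\xi)=\frac1n\sum_{y\in\xi}\phi_\sigma(y-x),\qquad r(x;\xi)=\frac1n\sum_{y\in\xi}\frac{\phi_\sigma(y-x)}{\sqrt{q(y;\xi)}},$$
$$\mu_{x,\xi}(g)=\frac1{n\,r(x;\xi)}\sum_{y\in\xi}\frac{\phi_\sigma(y-x)}{\sqrt{q(y;\xi)}}\,g\Big(\frac{y-x}\sigma\Big).$$
Let $\Psi(x;\xi)\in\mathbb R^d$ be the mean of the probability measure $\mu_{x,\xi}$. For a bounded vector field $v$, put
$$T(v;\xi)=\frac1n\sum_{x\in\xi}v(x)\cdot\Psi(x;\xi),\qquad v^*(z)=\sup_x|v(x)|e_z(x).$$
We omit $\xi$ when it is the sample. Then $\mu_{x_i}$ is the law of one step of the chain $\widetilde D^{-1}\widetilde W$ from $x_i$, divided by $\sigma$. Therefore
$$R_n(f)=-\frac1\sigma T(f\nabla f)-S_n(f),\qquad S_n(f)=\frac1n\sum_i\mu_{x_i}\big(H_f(x_i,\cdot)\big),\tag{2}$$
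where $H_f(x,z)=\sigma^{-2}f(x)[f(x+\sigma z)-f(x)-\sigma z\cdot\nabla f(x)]$.

Write $D_z\Phi(\xi)=\Phi(\xi+z)-\Phi(\xi)$ for the effect of adding the point $z$. For $Z=(z_1,\dots,z_k)$, write $D_Z=D_{z_1}\cdots D_{z_k}$. Let $\xi_N$ denote $N$ independent points with a common density. If $\nu_t=\nu_0+t\eta$ are probability densities, differentiating the product measure and using $\int\eta=0$ gives
$$\frac{d^k}{dt^k}\mathbb E_{\nu_t}\Phi(\xi_N)=\frac{N!}{(N-k)!}\int\mathbb E_{\nu_t}[D_Z\Phi(\xi_{N-k})]\prod_{i=1}^k\eta(z_i)\,dZ.\tag{3}$$

We will vary the sampling density. Let $\Lambda=2\max(p_{\max},1/p_{\min})$. A *cloud of order $j$* consists of at most $j$ deterministic points and of $N\in[n-j,n]$ independent points with a density $\nu\le\Lambda$. The density is *admissible* if it vanishes off $\mathcal X$ and is at least $1/\Lambda$ on $\mathcal X$.

For a quantity $X$ depending on a cloud and on further deterministic points, we write $X\preceq B$ if the following two bounds hold for every order $j$ and every integer $s\ge1$:

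- $\|X\|_{L^s}\le CB$ when $\nu$ is admissible and all deterministic points lie in $\mathcal X$;
- $\|X\|_{L^s}\le Cm^CB$ in all cases.

Here $C$ may depend on $j$ and $s$, but not on $\nu$ or on the points. A statistic $F(x;\xi)$, with $x$ a deterministic point of $\xi$, is *regular* if
$$D_ZF(x;\xi)\preceq m^{-k}\prod_{i=1}^ke_x(z_i)^A\qquad\text{for every fixed }k\ge0\text{ and }A\ge1.$$
We need three auxiliary lemmas.

**Lemma 1.** *We have $1/q\preceq1$ and $1/r\preceq1$, and $\Psi$ is regular. For fixed $k,A\ge1$,*
$$D_ZT(v;\xi)\preceq n^{-1}m^{1-k}\,v^*(z_1)\prod_{i=2}^ke_{z_1}(z_i)^A.\tag{4}$$

*Proof.* We begin with a summation rule:
$$G(y;\xi)\preceq Me_x(y)\quad\Longrightarrow\quad\sum_{y\in\xi}G(y;\xi)\preceq Mm.\tag{5}$$
Expand the $s$-th power of the sum. In each term, condition on the at most $s$ selected points, which leaves a cloud of order $j+s$, and apply Hölder's inequality. This reduces (5) to $m^{-1}\sum_ye_x(y)\preceq1$. That bound holds because $\mathbb E\exp(m^{-1}\sum_ye_x(y))\le e^j(1+C/n)^n$.

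Next, three operations preserve regularity.

*Products.* Use Hölder's inequality and the identity $D_Z(FG)(\xi)=\sum_{S\subset Z}D_SF(\xi)\,D_{Z\setminus S}G(\xi+S)$.

*Negative powers of $F>0$, when $1/F\preceq1$.* Let $F_t$, $t\in[0,1]^k$, be the multi-affine interpolation of the values $F(x;\xi+S)$, $S\subset Z$. Then $D_ZF^{-a}=\int\partial_1\cdots\partial_kF_t^{-a}\,dt$. The integrand is a linear combination of terms $F_t^{-a-b}\prod_{i\le b}\partial_{S_i}F_t$, over partitions $S_1,\dots,S_b$ of $Z$. We have $1/F_t\le\max_S1/F(x;\xi+S)$, and $\partial_{S_i}F_t$ is a convex combination of differences $D_{S_i}F(x;\xi+S)$. Hölder's inequality gives the claim.

*Sums $m^{-1}\sum_{y\in\xi}H((y-x)/\sigma)F(y;\xi)$, where $H$ is a polynomial times $\phi$.* For any $G$,
$$D_Z\sum_{y\in\xi}G(y;\xi)=\sum_{y\in\xi}D_ZG(y;\xi)+\sum_{z\in Z}D_{Z\setminus z}G(z;\xi+z).\tag{6}$$
We have $|H((y-x)/\sigma)|\le C_Be_x(y)^B$ for every $B$, and $e_x(y)e_y(z)\le e_x(z)$. These bounds control the second sum in (6) directly, and the first through (5).

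The statistics $q$, $r$ and $\Psi$ are built from the constant $1$ by these operations, so it remains to bound $1/q$ and $1/r$. Let $N_x\ge1$ count the points of $\xi$ in $B(x,\sigma)$. For admissible $\nu$, (1) and Chernoff's bound give $\mathbb P(N_x\le cm)\le e^{-cm}$. Hence $m/N_x\preceq1$. Now $q(x)\ge cN_x/m$, and by Jensen's inequality
$$r(x)\ge c\,(N_x/m)^{3/2}\Big(m^{-1}\sum_{y\in\xi\cap B(x,\sigma)}q(y)\Big)^{-1/2}.$$
With (5), this gives $1/q\preceq1$ and $1/r\preceq1$.

Finally, (4) follows from (6), (5) and the regularity of $\Psi$ with a sufficiently large exponent, using $|v(y)|e_y(z_1)\le v^*(z_1)$. ∎

For admissible $\nu$, the population counterparts of $q$ and $r$ are $\bar q=\phi_\sigma*\nu$ and $\bar r=\phi_\sigma*(\nu\bar q^{-1/2})$. By (1), both lie between positive constants on $\mathcal X$. Put
$$\bar\mu_x(dz)=\bar r(x)^{-1}\phi(z)\,(\nu\bar q^{-1/2})(x+\sigma z)\,dz.$$
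The mean of this probability measure is $\bar\Psi_\nu(x)=\sigma\nabla\log\bar r(x)$.

**Lemma 2.** *If $\nu$ is admissible, the deterministic points lie in $\mathcal X$, and $|g(z)|\le1+|z|^3$, then $\|\mu_{x,\xi}(g)-\bar\mu_x(g)\|_{L^s}\le Cm^{-1/2}$.*

*Proof.* Suppose $|H|\le Ce_x$. By Rosenthal's inequality, $m^{-1}\sum_{y\in\xi}H(y)$ is within $Cm^{-1/2}$ of $\sigma^{-d}\int H\nu$ in every $L^s$. This applies to $q-\bar q$, and so the same bound holds for $q^{-1/2}-\bar q^{-1/2}$, since $1/q\preceq1$.

By the admissible case of (5), replacing $q$ by $\bar q$ in the sums defining $r$ and $r\mu_{x,\xi}(g)$ costs $Cm^{-1/2}$. The resulting sums are of the form just treated. We conclude using $1/r\preceq1$. ∎

For $x\in\mathcal X$ with $\rho(x)\ge\ell\sigma$, let $p_x(y)=\frac12(p(y)+p(2x-y))$ on $B(x,\ell\sigma)$, and let $p_x=p$ elsewhere. This density is admissible. Put $\delta(x)=\sigma+e^{-\rho(x)/\sigma}$.

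**Lemma 3** (Reflection). *For such $x$, we have $|\bar\Psi_{p_x}(x)|\le C\delta(x)/m$. If $\Phi(2x-\xi)=-\Phi(\xi)$ and $D_y\Phi\preceq Mm^{-1}e_x(y)^3$, then for $N\in\{n-2,n-1\}$,*
$$|\mathbb E_{p_x}\Phi(\xi_N)|\le CM\delta(x)/m,\qquad|\mathbb E_p\Phi(\xi_N)|\le CM\delta(x).$$

*Proof.* Let $\check p_x=p_x(2x-\cdot)$ and $\eta=p_x-\check p_x$. Then $\eta$ vanishes on $B(x,\ell\sigma)$, and $|\eta(y)|\le C|y-x|+C\mathbf 1_{|y-x|>\rho(x)}$. Hence
$$\sigma^{-d}\int e_x^3|\eta|\le Ce^{-\ell}\delta(x).\tag{7}$$
Note that $e^{-\ell}$ decays faster than any power of $m$.

The function $w=p_x(\phi_\sigma*p_x)^{-1/2}$ satisfies
$$|w(y)-w(2x-y)|\le C(|\eta|+\phi_\sigma*|\eta|)(y).$$
This is clear if both points or neither lie in $\mathcal X$. If exactly one does, it holds because $|\eta(y)|\ge p_{\min}$. Since $z\phi(z)$ is odd and $\phi_\sigma*e_x^3\le Ce_x^3$, (7) gives the first claim.

By oddness, $2\mathbb E_{p_x}\Phi=\mathbb E_{p_x}\Phi-\mathbb E_{\check p_x}\Phi$. The densities between $p_x$ and $\check p_x$ are bounded by $\Lambda$. So (3) and (7) bound this difference by $CMm^Ce^{-\ell}\delta(x)$, which gives the second claim.

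The densities between $p_x$ and $p$ are admissible, and $|p-p_x|(y)\le C|y-x|$. So (3) gives $|\mathbb E_p\Phi-\mathbb E_{p_x}\Phi|\le CM\sigma$. ∎

The rest of the proof has seven steps. Steps 1–4 give the upper bounds and Steps 5–7 the lower bounds.

Let $\mathcal V$ be the set of $2\pi$-periodic vector fields with $\|v\|_\infty+\operatorname{Lip}(v)\le1$. Fix a smooth cutoff that equals $1$ on $\mathcal X$ and is supported in $(-\pi,\pi)^d$. Let $v_f$ be the periodic extension of its product with $f\nabla f$. Then $v_f\in C\mathcal V$ for all $f\in\mathcal F$.

**Step 1: The second-order term.** We show that
$$\mathbb E\sup_{f\in\mathcal F}\Big|S_n(f)-\frac12\int pf\Delta f\Big|\to0.\tag{8}$$
Each $H_f(x,\cdot)$ belongs to $\{g:g(0)=0,\ |\nabla g(z)|\le|z|\}$. This class is totally bounded in the norm $\sup|g|/(1+|z|^3)$. For $\nu=p$ and interior $x$, we have $\bar\mu_x(g)\to\int g\phi$ boundedly. By Lemma 2 and a finite net, we may therefore replace $S_n(f)$ by $n^{-1}\sum_i\bar H_f(x_i)$, where
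$$\bar H_f(x)=\int H_f(x,z)\phi(z)\,dz=\frac{f(x)}2\int_0^1(\phi_{\sigma\sqrt t}*\Delta f)(x)\,dt.$$

The first expression shows that $\bar H_f$ is bounded by $C$ and is $C/\sigma$-Lipschitz. Comparing empirical and true masses on a grid of cubes of side $\epsilon\sigma$ gives
$$\mathbb E\sup_f\Big|\frac1n\sum_i\bar H_f(x_i)-\int p\bar H_f\Big|\le C\epsilon+C(\epsilon^dm)^{-1/2}.$$
By (1), $\|\phi_s*(pf)-pf\|_{L^1}\le Cs$. The second expression then gives $\int p\bar H_f=\frac12\int pf\Delta f+O(\sigma)$ uniformly in $f$. This proves (8).

**Step 2: The mean of the drift.** Let $\psi(x)=\mathbb E_p\Psi(x;\xi_{n-1}+x)$, so that $\mathbb ET(v)=\int p\,v\cdot\psi$. We claim that
$$|\psi(x)-\bar\Psi_p(x)|\le Cm^{-1/4}\delta(x)\qquad\text{if }\rho(x)\ge\ell\sigma.\tag{9}$$
Put $t_*=m^{-1/4}/\sigma$. If $t_*\le1$, the claim follows from Lemma 2. Otherwise, let $\nu_t=p_x+t(p-p_x)$ for $0\le t\le t_*$. These densities are admissible, since $t_*\|p-p_x\|_\infty\le Cm^{-1/8}$. Set
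$$\Theta(t)=\mathbb E_{\nu_t}\Psi(x;\xi_{n-1}+x)-\bar\Psi_{\nu_t}(x).$$
Lemma 3 gives $|\Theta(0)|\le C\delta(x)/m$, and Lemma 2 gives $|\Theta(t_*)|\le Cm^{-1/2}$.

We also have $|\Theta''|\le C\sigma^2$, because $|\partial_t\nu_t(x+\sigma z)|\le C\sigma|z|$. For the first term of $\Theta$, this follows from (3) and regularity. For the second, differentiate under the integral and use $|\partial_t\bar q(x+\sigma z)|\le C\sigma(1+|z|)$. Comparing $\Theta$ with its chord on $[0,t_*]$ gives
$$|\Theta(1)|\le|\Theta(0)|+|\Theta(t_*)|/t_*+Ct_*\sigma^2,$$
which proves (9).

On the layer $\{\rho<\ell\sigma\}$ we use Lemma 2 instead. With (1), this yields
$$\sigma^{-1}\int_{\mathcal X}|\psi-\bar\Psi_p|\le Cm^{-1/4}+C\ell m^{-1/2}\to0.$$
Thus $\sigma^{-1}\mathbb ET(v)=\int p\,v\cdot\nabla\log\bar r+o(1)$ uniformly on $\mathcal V$, where $\bar r$ is computed from $p$.

At interior points, $\bar r/\sqrt p\to1$. Almost every boundary point $x$ has a tangent half-space. At such a point, $\bar q(x+\sigma z)\to p(x)\mathsf N(-z\cdot\mathsf n)$, where $\mathsf N$ is the normal distribution function. Hence
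$$\frac{\bar r(x)}{\sqrt{p(x)}}\to\int_0^\infty\frac{\mathsf N'(s)}{\sqrt{\mathsf N(s)}}\,ds=2-\sqrt2=e^{-\beta-1/2}.$$
Integrate $pv\cdot\nabla\log(\bar r/\sqrt p)$ by parts and use bounded convergence. Uniformly on $\mathcal V$, we obtain
$$\sigma^{-1}\mathbb ET(v)\to\frac12\int_{\mathcal X}v\cdot\nabla p-\Big(\beta+\frac12\Big)\int_{\partial\mathcal X}p\,v\cdot\mathsf n\,dS.$$
By the divergence theorem,
$$-\frac12\int_{\mathcal X}f\operatorname{div}(p\nabla f)+\Big(\beta+\frac12\Big)\int_{\partial\mathcal X}pf\,\nabla f\cdot\mathsf n\,dS=R(f).$$
Together with (2) and (8), this gives
$$\mathbb E\sup_{f\in\mathcal F}\Big|R_n(f)-R(f)+\frac{T(v_f)-\mathbb ET(v_f)}\sigma\Big|\to0.\tag{10}$$

**Step 3: Cancellation of the first two orders.** Write the Hoeffding decomposition as $T-\mathbb ET=T_1+T_2+T_3+T_{\ge4}$. Let $\mathbb E_i$ integrate the $i$-th variable against $p$, and put
$$\kappa_k(Z)=\mathbb E_pD_ZT(v;\xi_{n-k}),\qquad\tilde\kappa_k=\prod_{i\le k}(1-\mathbb E_i)\kappa_k.$$
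The projection $\prod_{i\le k}(1-\mathbb E_i)$ annihilates every function that omits one of the first $k$ variables. Hence $T_k=\sum_{|I|=k}\tilde\kappa_k(x_I)$. By orthogonality,
$$\mathbb ET_k^2=\binom nk\mathbb E\tilde\kappa_k^2\le n^k\mathbb E\kappa_k^2,\qquad\mathbb ET_{\ge4}^2\le\binom n4\mathbb E\big(D_{x_1,\dots,x_4}T(v;\{x_5,\dots,x_n\})\big)^2.$$
So (4) gives
$$\mathbb ET_3(v)^2\le\frac C{nm^2}\int_{\mathcal X}(v^*)^2,\qquad\mathbb ET_{\ge4}(v)^2\le\frac{C\|v\|_\infty^2}{nm^3}.\tag{11}$$

For $k=1,2$ we improve on (4). Let $b(z)=\mathbf 1_{\rho(z)<2\ell\sigma}+e^{-\rho(z)/(2\sigma)}$. We claim that
$$|\kappa_k(Z)|\le Cn^{-1}m^{1-k}e_{z_1}(z_k)\big[\sigma\operatorname{Lip}(v)+(\sigma+b(z_1))\|v\|_\infty\big].\tag{12}$$
The field $\tilde v=v-v(z_1)$ has $\tilde v^*(z_1)\le\sigma\operatorname{Lip}(v)$, so by (4) we may assume that $v$ is constant. If $\rho(z_1)<2\ell\sigma$ or $|z_1-z_k|>\rho(z_1)$, then (4) with $A=2$ implies (12).

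Otherwise, the midpoint $x=(z_1+z_k)/2$ lies in $\mathcal X$, and $\rho(x)\ge\rho(z_1)/2\ge\ell\sigma$. Reflection through $x$ permutes $Z$ and reverses the sign of $T(v;\cdot)$. So $\Phi=D_ZT(v;\cdot)$ is odd. By (4) with $A=4$ and the inequality $e_{z_1}(z_k)e_{z_1}(y)\le e_x(y)$, Lemma 3 applies with $M=n^{-1}m^{1-k}e_{z_1}(z_k)|v|$. This proves (12).

Since $\int_{\mathcal X}b^2\le C\ell\sigma$, we conclude that
$$\mathbb E(T_1(v)+T_2(v))^2\le\frac Cn\big(\sigma^2\operatorname{Lip}(v)^2+\ell\sigma\|v\|_\infty^2\big).\tag{13}$$

**Step 4: Uniformity.** Fix a smooth even function $\vartheta:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and is supported in $B(0,1)$. Let $P_N$ multiply the $k$-th Fourier coefficient by $\vartheta(k/N)$. This operator is convolution with a rescaled Schwartz function of integral one. It is therefore uniformly bounded on $L^\infty$ and $L^2$, it commutes with derivatives, and $\|v-P_Nv\|_\infty\le C\operatorname{Lip}(v)/N$.

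Write $P=P_{1/\sigma}$. By Lemma 2, and since $\bar\Psi_p\to0$ boundedly in the interior,
$$\mathbb E\sup_{v\in\mathcal V}\sigma^{-1}|T(v-Pv)|\le C\,\mathbb E|\Psi(x_1)|\to0.$$
For any random linear functional $Y$, Cauchy–Schwarz and Parseval give
$$\mathbb E\sup_{v\in\mathcal V}|Y(Pv)|^2\le C\sum_{|k|\le1/\sigma}\sum_{a=1}^d\frac{\mathbb E|Y(e^{ik\cdot x}\mathbf e_a)|^2}{1+|k|^2},\tag{14}$$
where $\mathbf e_a$ are the coordinate vectors.

The sum $s_\sigma=\sum_{|k|\le1/\sigma}(1+|k|^2)^{-1}$ has order $1$, $\log(1/\sigma)$ and $\sigma^{2-d}$ for $d=1$, $d=2$ and $d\ge3$ respectively. Thus $s_\sigma/(n\sigma^2m^2)\asymp\gamma_n^2$ and $s_\sigma\le C\sigma^{1-d}$. By (11) and (13), the right side of (14) is at most

- $C/m+Cs_\sigma\ell/(n\sigma)\le C\ell/m$ for $Y=(T_1+T_2)/\sigma$;
- $C\gamma_n^2$ for $Y=T_3/\sigma$;
- $C\gamma_n^2/m$ for $Y=T_{\ge4}/\sigma$.

Set $U(v)=\sigma^{-1}T_3(Pv)$. Then (10) gives
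$$\mathbb E\sup_{f\in\mathcal F}|R_n(f)-R(f)+U(v_f)|=o(1+\gamma_n),\qquad\mathbb E\sup_{f\in\mathcal F}|U(v_f)|\le C\gamma_n.\tag{15}$$
This is the upper bound in Part 3.

Given $m\to\infty$, the conditions in the last column of the table are equivalent to $\gamma_n\to0$. For $d=2$, this uses $\log n=\log m+2\log(1/\sigma)$. For fixed $f$, (11) and (13) give
$$\operatorname{Var}\big(T(v_f)/\sigma\big)\le C\ell/m+C/(n\sigma^2m^2),$$
which tends to zero whenever $d\ge2$. With (10), this proves all the sufficiency claims in Part 2.

**Step 5: The third order does not cancel.** We first show that, for every bounded $v$,
$$\mathbb ET_3(v)^4\le3\big(\mathbb ET_3(v)^2\big)^2+C\|v\|_\infty^4\sigma^d(nm^2)^{-2}.\tag{16}$$
We may take $\|v\|_\infty=1$. Put $M=n^{-1}m^{-2}$. By (4), integrating $|\kappa_3|$ against $p$ in any $i\in\{0,1,2\}$ variables gives at most $CM\sigma^{di}$, uniformly in the other variables. The same then holds for $\tilde\kappa_3$.

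In the expansion of $\mathbb ET_3^4$, four triples contribute only if every index occurs at least twice. If they form a disconnected hypergraph, they are two pairs of equal triples. These terms sum to at most $3(\mathbb ET_3^2)^2$.

A connected hypergraph has $j\le6$ indices. Order its triples so that each one after the first meets an earlier one, and integrate in reverse order. The connected terms total at most $C\sum_{j\le6}n^jM^4\sigma^{d(j-1)}\le Cnm^5M^4$. This proves (16).

Next we show that, for any sequence of fields $v=v_n$,
$$\|v\|_\infty\le C,\quad\sigma\operatorname{Lip}(v)\to0,\quad\liminf\int_{\mathcal X}|v|^2>0\quad\Longrightarrow\quad\liminf nm^2\,\mathbb ET_3(v)^2>0.\tag{17}$$
We detect $\kappa_3$ by sampling from a density that oscillates at scale $\sigma$.

Let $u(s)=\cos\omega s+\sin2\omega s$. Let $\Gamma$ denote convolution with the standard Gaussian on $\mathbb R$, and let $\langle\cdot\rangle$ denote the average over a period. For small $\epsilon$, define
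$$r^\epsilon=\Gamma\big[(1+\epsilon u)(1+\epsilon\Gamma u)^{-1/2}\big],\qquad J(\epsilon)=\langle(1+\epsilon u)(\log r^\epsilon)'\rangle=-\epsilon\langle u'\log r^\epsilon\rangle.$$
We have $r^\epsilon=1+\epsilon r_1+\epsilon^2r_2+O(\epsilon^3)$, where
$$r_1=\Gamma u-\tfrac12\Gamma^2u,\qquad r_2=\Gamma\big[\tfrac38(\Gamma u)^2-\tfrac12u\,\Gamma u\big].$$
Since $\langle u'r_1\rangle=0$ and $\langle u'r_2\rangle=\frac14\langle u'(\Gamma u)^2\rangle$, we get
$$J(\epsilon)=J_3\epsilon^3+O(\epsilon^4),\qquad J_3=\tfrac12\langle u'r_1^2\rangle-\tfrac14\langle u'(\Gamma u)^2\rangle.$$
For $w=A\cos\omega s+B\sin2\omega s$, one has $\langle u'w^2\rangle=\frac\omega2A(A-B)$. The operator $\Gamma$ multiplies the two modes by $\alpha=e^{-\omega^2/2}$ and $\alpha^4$. Hence $J_3=\frac\omega8\alpha^2(1+O(\alpha))$, and we fix $\omega$ so large that $J_3>0$.

Passing to a subsequence and relabeling coordinates, we may assume that the first component $a$ of $v$ satisfies $\int a^4p\ge c$. Write $x^1$ for the first coordinate of $x$. Put
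$$h(x)=a(x)u(x^1/\sigma)-\bar h,\qquad\nu_t=p(1+th),\qquad\theta(t)=\mathbb E_{\nu_t}T(v;\xi_n),$$
where the constant $\bar h$ makes $\int hp=0$. The density $\nu_t$ is admissible for $|t|$ below a fixed constant.

The functions $a$ and $p$ vary by $o(1)$ on cubes of side $2\pi\sigma/\omega$ inside $\mathcal X$. Averaging over such cubes gives $\bar h\to0$. For $x$ in a compact subset of the interior and bounded $z$, we then have, uniformly,
$$\nu_t(x+\sigma z)=p(x)\big(1+ta(x)u(x^1/\sigma+z^1)\big)+o(1).$$
So $\bar\Psi_{\nu_t}(x)=\mathbf e_1(\log r^{\epsilon})'(x^1/\sigma)+o(1)$ with $\epsilon=ta(x)$. Lemma 2 and the same averaging give, for each fixed small $t$,
$$\theta(t)=\int p\,a\,J(ta)+o(1)=J_3t^3\int a^4p+O(t^4)+o(1).$$

By (3) and (4), $|\theta^{(4)}|\le C$. We can therefore evaluate $\theta(3t)-3\theta(2t)+3\theta(t)-\theta(0)$ both by Taylor's formula and by the last display. This gives
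$$\theta'''(0)=6J_3\int a^4p+O(t)+o(1).$$
Choosing $t$ small yields $\theta'''(0)\ge c$. By (3), $\mathbb E|\kappa_3|\ge cn^{-3}=cM\sigma^{2d}$.

By (4), $\mathbb E|\kappa_3|^{1/2}\le CM^{1/2}\sigma^{2d}$. Hölder's inequality then gives
$$\mathbb E\kappa_3^2\ge\frac{(\mathbb E|\kappa_3|)^3}{(\mathbb E|\kappa_3|^{1/2})^2}\ge cM^2\sigma^{2d}.$$
Also by (4), $\mathbb E(\mathbb E_i\kappa_3)^2\le CM^2\sigma^{3d}$ for each $i$, so $\mathbb E\tilde\kappa_3^2\ge cM^2\sigma^{2d}$. Multiplying by $\binom n3$ proves (17).

**Step 6: The lower bound in Part 3.** Suppose $\liminf\gamma_n>0$, so that $d\le2$. By (15), it suffices to obtain $|U(v_f)|\ge c\gamma_n$ with probability at least $c$.

*The case $d=1$.* If $f$ is not constant on $\mathcal X$, then $ff'\not\equiv0$ there. Applied to $Pv_f$, the bounds (11), (16) and (17) give $\mathbb EU(v_f)^2\ge c\gamma_n^2$ and $\mathbb EU(v_f)^4\le C\gamma_n^4$. The Paley–Zygmund inequality finishes this case.

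*The case $d=2$.* We use the following truncation theorem ([16]; [17, Proposition A.2]). On a bounded Lipschitz domain, for every $G\in W^{2,4}$ and $\lambda>0$ there is a function $G^\lambda$ with
$$\|G^\lambda\|_{W^{2,\infty}}\le C\lambda,\qquad|\{G^\lambda\ne G\}|\le C\lambda^{-4}\|G\|_{W^{2,4}}^4.\tag{18}$$
A partition of unity transfers this statement to the torus.

Fix a nonzero smooth function $\chi$ with compact support in the interior of $\mathcal X$, and let $K=\sigma^{-1/4}$. Let $(w_k)_{k\in\mathbb Z^2\setminus0}$ be the real trigonometric orthonormal basis of the mean-zero functions on the torus. Regarding $\chi$ as a function on the torus, define
$$Y(g)=U\big(\nabla(\chi P_Kg)\big),\qquad G=\sum_{0<|k|\le K}|k|^{-4}Y(w_k)w_k.$$
Then $Y(g)=\int\Delta G\,\Delta g$ for every mean-zero $g\in W^{2,2}$.

For any sequence of frequencies with $0<|k|\le K/2$, the fields $|k|^{-1}P\nabla(\chi w_k)$ satisfy the hypotheses of (17). For large $|k|$, the $L^2$ lower bound follows from the Riemann–Lebesgue lemma. Taking the worst frequency for each $n$ shows that $\mathbb EY(w_k)^2\ge c|k|^2m^{-3}$ uniformly in this range. Hence
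$$\mathbb E\|\Delta G\|_2^2\ge cm^{-3}\log K\ge c\gamma_n^2.$$

For any derivative $\partial$ of order at most two and any point $x$, we have $\partial G(x)=\sigma^{-1}T_3(v)$, where
$$v=P\nabla\Big(\chi P_K\sum_{0<|k|\le K}|k|^{-4}\partial w_k(x)\,w_k\Big).$$
This field satisfies $\|v\|_2^2\le C\log K$, $\|v\|_\infty\le CK$ and $\operatorname{Lip}(v)\le CK^2$. Since $v^*\le|v|+\sigma\operatorname{Lip}(v)$, (11) and (16) give
$$\mathbb E(\partial G(x))^4\le Cm^{-6}(\log^2K+\sigma^2K^4).$$
Thus $\mathbb E\|G\|_{W^{2,4}}^4\le C\gamma_n^4$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,
$$\|\Delta G\|_2^2\ge c\gamma_n^2\qquad\text{and}\qquad\|G\|_{W^{2,4}}\le C\gamma_n.$$

On this event, apply (18) with $\lambda=B\gamma_n$. The set $E=\{G^\lambda\ne G\}$ has measure at most $CB^{-4}$, and the derivatives of the two functions agree almost everywhere off $E$. Therefore
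$$\|\Delta(G-G^\lambda)\|_2\le\|\Delta G\|_4|E|^{1/4}+C\lambda|E|^{1/2}\le C\gamma_n/B.$$
Let $g$ be $G^\lambda$ minus its mean. For a large constant $B$, we get $Y(g)\ge c\gamma_n^2$ and $\|g\|_{W^{2,\infty}}\le C\gamma_n$.

For a small constant $\epsilon>0$, the function $f=\frac12(1+\epsilon\gamma_n^{-1}\chi P_Kg)^{1/2}$ belongs to $\mathcal F_0$. It satisfies $U(v_f)=\epsilon Y(g)/(8\gamma_n)\ge c\gamma_n$. This completes Part 3.

**Step 7: Bounded degrees.** Suppose that a condition in the table fails. Then, along a subsequence, either $m$ is bounded, or $m\to\infty$ and the corresponding lower bound of Step 6 applies. It remains to treat $m\le m_0$.

Take $\chi$ as in Step 6, now in any dimension. Let $p_0$ be a smooth density on $\mathcal X$ that vanishes on the support of $\chi$, and put $p=\epsilon+(1-\epsilon|\mathcal X|)p_0$ on $\mathcal X$. Small multiples of $\cos\chi$ and $\sin\chi$ belong to $\mathcal F_0$, and
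$$R(\cos\chi)+R(\sin\chi)=\frac\epsilon2\int|\nabla\chi|^2.$$
With $\Pi=\widetilde D^{-1}\widetilde W$, the empirical counterpart is nonnegative:
$$V_n:=R_n(\cos\chi)+R_n(\sin\chi)=\frac1{n\sigma^2}\sum_{i\ne j}\Pi_{ij}\big(1-\cos(\chi(x_i)-\chi(x_j))\big).$$

The diagonal weights give $q(x_j)\ge\phi(0)/m$ and $r(x_i)\ge\phi(0)m^{-1}q(x_i)^{-1/2}$. Hence
$$\Pi_{ij}\le C\sigma^d\phi_\sigma(x_i-x_j)\,(mq(x_i))^{1/2}.$$
Moreover, $\mathbb E[mq(x_i)\mid x_i,x_j]\le2+m_0p_{\max}$. With a constant $C$ independent of small $\epsilon$, it follows that
$$\limsup_n\mathbb EV_n\le C\lim_n\mathbb ER_n^{un}(\chi)=C\epsilon^2\int|\nabla\chi|^2.$$
If $R_n$ were consistent, Fatou's lemma would give $\epsilon/2\le C\epsilon^2$. This fails for small $\epsilon$, which completes the proof of Part 2. ∎
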